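# A covering criterion for efficient estimation of subgroup treatment effects from sources of unequal size and smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials and cohorts that are combined to estimate subgroup treatment effects differ in size and in how their populations depart from the target population. Efficiency theory credits each source with a gain in precision, provided that nuisance functions can be estimated fast enough. We determine when that gain can be obtained.

We assume a fixed number of sources and subgroups, $d$ continuous covariates, bounded outcomes, covariate densities and propensity scores bounded above and below, and exact exchangeability. The target sample has size $n$, and source $s$ has size of order $n^{\gamma_s}$ with $\gamma_s\ge1$. The outcome regressions have known Hölder smoothness $\alpha$. The covariate shift and propensity score of source $s$ have known smoothness $\beta_s$. Let $\mathcal E$ be $\alpha\max_s\gamma_s$ plus the least total area of rectangles, anchored at the origin, that cover the points $(\gamma_s,\beta_s)$.

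We prove that uniform root-$n$ estimation is possible if $\mathcal E>d/2$ and impossible if $\mathcal E<d/2$. In the first case, apart from boundary values of the exponents, we find the exact local minimax variance for internal and external target populations. We attain it with an explicit estimator and simultaneous confidence bands. Each source enters this variance either fully or not at all. Sources can also help one another: for every $m\ge2$, there are $m$ sources that together allow root-$n$ estimation for an external target, although no proper subset of them does.

*Keywords:* Causal inference; higher-order bias; local asymptotic minimax; multi-source data; subgroup analyses; transportability.

## 1 Introduction

A single study is seldom large enough to estimate treatment effects within subgroups, so investigators combine several. The population of interest may be that of one of the studies, an *internal target population*. It may also be one in which only covariates are recorded, an *external target population* (Dahabreh et al., 2023).

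Wang, Levis, Steingrimsson and Dahabreh (2024) derived efficient influence functions and doubly robust estimators of subgroup effects for both kinds of target. Li and Luedtke (2023) and Xu et al. (2026) give general efficiency theories for combining sources. In the bound of Wang et al., every additional source reduces the variance. Their estimators reach the bound when a product of nuisance errors is $o_p(n^{-1/2})$. This leaves open what the sources are worth when the condition fails, and information bounds need not be attainable (Ritov and Bickel, 1990).

Much is known for a single sample. Suppose that the outcome regression and the inverse probability weight have Hölder smoothness $\alpha$ and $\beta$ in $d$ dimensions. Root-$n$ estimation is impossible when $\alpha+\beta<d/2$ (Robins et al., 2009). When $\alpha+\beta>d/2$, higher-order influence functions give efficient estimators (Robins et al., 2008), even without smoothness of the covariate density (Liu et al., 2017). Zeng et al. (2023) obtained minimax lower bounds and higher-order estimators for transport from one source. These are the results closest to ours.

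With several sources there is no single sample size and no single $\beta$. A registry may be very large but select its patients in an irregular way, while a small trial may differ from the target only smoothly. One might expect each source to have a value of its own, as in transfer learning for classification, where effective sample sizes add (Cai and Wei, 2021). Rates better than that of either sample alone are known for estimating a regression function under covariate shift (Zamolodtchikov, 2026). Under the overlap assumed here, however, the smaller sources do not improve the rate for the regression function.

In this paper, we show that the smaller sources can nevertheless decide whether a treatment effect is estimable at the root-$n$ rate, because bias reductions from different sources multiply. We work in a Hölder model in which every source is at least of the order of the target sample. We give a criterion for root-$n$ estimation with any fixed number of sources, and we find the optimal variance. Both results are sharp except at boundary values of the exponents. The optimal variance can be finite and strictly larger than the semiparametric bound.

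Our estimator fits residuals from one source after another, a familiar device in transfer learning (e.g., Cai and Pu, 2024). Within a source it uses undersmoothed projections (Newey and Robins, 2018) and a sequential form of the Gram matrix correction of Liu et al. (2017). Our lower bound starts from the random signs of Robins et al. (2009). It uses an information bound for trees of the kind proved by Evans et al. (2000), which we derive with the symmetrized entropy of Külske and Formentin (2009). The new steps are the bias bound for a chain of sources and a nested construction showing that no estimator has a better threshold.

## 2 Optimal estimation for an internal target population

We observe independent samples indexed by $s=0,1,\dots,m$. Sample $s$ consists of $n_s$ independent copies of $(X,A,Y)$, with treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Sample $0$ comes from the target population, and $n=n_0$. We write $\mathcal S$ for the set of samples in which treatment and outcome are recorded, so in this section $\mathcal S=\{0,\dots,m\}$.

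The covariates are $X=(\widetilde X,W)$, where $\widetilde X\in\{1,\dots,K\}$ is the subgroup and $W\in[0,1]^d$. Integrals are with respect to counting measure times Lebesgue measure. We write $1_g$ for the indicator of $\widetilde X=g$ and $\int_g$ for the integral over that subgroup. In sample $s$, the covariate density is $p_s$ and the propensity score is $\pi_{s,a}(x)=\Pr(A=a\mid X=x)$. The parameter is $\theta=(\theta_1,\dots,\theta_K)$, where $\theta_g$ is the mean of $Y^1-Y^0$ in subgroup $g$ of the target population.

### 2.1 Identification and model

For $\beta>0$, let $\|f\|_\beta$ be the Hölder norm in $W$, maximized over subgroups. It controls the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. The $L_2$ and supremum norms are written $\|\cdot\|_{L_2}$ and $\|\cdot\|_\infty$. Fix $L>1$ and positive exponents $\alpha$ and $\beta_s$, $s\in\mathcal S$.

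*C1. Consistency and exchangeability:* $Y=Y^A$; in each sample in $\mathcal S$, $Y^a$ is independent of $A$ given $X$; and the law of $Y^a$ given $X$ is the same in all the populations.

Thus the samples in $\mathcal S$ share one law $Q$ of $Y$ given $(X,A)$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be its mean and variance, and put $\tau=\mu_1-\mu_0$.

*C2. Overlap:* $L^{-1}\le p_s\le L$ for all $s$, and $\pi_{s,a}\ge L^{-1}$ for $s\in\mathcal S$.

Under C1 and C2, as in Wang et al. (2024),
$$\theta_g=\nu_g^{-1}\int_g\tau p_0,\qquad \nu_g=\int_gp_0 .$$
Conversely, every observed law with a common $Q$ is compatible with C1.

*C3. Smoothness:* $\|\mu_a\|_\alpha\le L$, and for $s\in\mathcal S$, $\|p_s/p_0\|_{\beta_s}\le L$ and $\|\pi_{s,a}\|_{\beta_s}\le L$.

The densities themselves need not be smooth. The exponent $\beta_0$ concerns only the target's propensity score. If the target is a trial with a fixed allocation ratio, we take $\beta_0>d/2$.

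*C4. Sample sizes:* $n_s/n^{\gamma_s}\to c_s\in(0,\infty)$ with $\gamma_s\ge1$. In particular, $\gamma_0=c_0=1$.

Let $\mathcal P$ be the set of observed laws that satisfy C1–C3. We assume C4 throughout.

### 2.2 Estimation

For a nonempty $B\subseteq\mathcal S$, define the *covering index*
$$\mathcal E(B)=\alpha\max_{s\in B}\gamma_s+\min_{\{B_j\}}\sum_j\Big(\max_{s\in B_j}\gamma_s\Big)\Big(\max_{s\in B_j}\beta_s\Big),\tag{1}$$
where the minimum is over partitions of $B$. Put $\mathcal E(\emptyset)=0$. The second term is the least sum of areas of rectangles $[0,\Gamma]\times[0,b]$ that cover the points $(\gamma_s,\beta_s)$, $s\in B$.

The index is nondecreasing in $B$. It does not change when we delete a *dominated* source, meaning one for which another member of $B$ has $\gamma$ and $\beta$ at least as large.

Define the *large* sources and the *usable* sources by
$$\mathcal L=\{s\in\mathcal S:\gamma_s>1\},\qquad U=\{s\in\mathcal S:\mathcal E(\mathcal L\cup\{s\})>d/2\}.$$
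Among sources with $\gamma_s=1$, the smoothest dominates the others. Hence
$$\mathcal E(B)=\max_{s\in B}\mathcal E(\mathcal L\cup\{s\})\quad\text{for every nonempty }B\supseteq\mathcal L.\tag{2}$$
In particular, $U$ is nonempty exactly when $\mathcal E(\mathcal S)>d/2$. There are then two regimes.

- *Regime I:* $\mathcal E(\mathcal L)>d/2$. Here $U=\mathcal S$, and we set $w_a=0$.
- *Regime II:* $\mathcal E(\mathcal L)\le d/2<\mathcal E(\mathcal S)$. Here $U$ contains no large source. We set $f_a=\sum_{s\in U}c_sp_s\pi_{s,a}$ and $w_a=p_0/f_a$.

In both regimes, define
$$V_g=\nu_g^{-2}\int_g\big\{(\tau-\theta_g)^2+w_0\sigma_0^2+w_1\sigma_1^2\big\}p_0,\qquad V=\operatorname{diag}(V_1,\dots,V_K).\tag{3}$$
In Regime II, $V_g/n$ is the variance bound of Wang et al. computed with outcomes from the usable sources only. In Regime I, it is the limit of their bound as the sources become infinitely large relative to the target.

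We construct the estimator in five steps.

*Step 1: order the sources.* Delete dominated sources from $\mathcal L$, one at a time. List the remaining ones as singletons $B_1,B_2,\dots$ in decreasing order of size. In Regime II, append $U$ as a last set. Call the resulting sets $B_1,\dots,B_J$.

Let $\Gamma_j$ be the common value of $\gamma_s$ in $B_j$, and let $b_j=\min_{s\in B_j}\beta_s$. Then $\Gamma_1>\dots>\Gamma_J$ and $b_1<\dots<b_J$. (In Regime II, a usable source raises the index of $\mathcal L$, so no large source dominates it.) The points $(\Gamma_j,b_j)$ have covering index $\mathcal E_*>d/2$.

*Step 2: choose grids and split the data.* Fix $\eta\in(0,1)$ with $(1-\eta)\mathcal E_*>d/2$, and an integer $r\ge\max(\alpha,b_J)$. Divide each subgroup into nested dyadic cubes of sides $h_1\le\dots\le h_J$, where $h_j^{-d}\asymp n^{(1-\eta)\Gamma_j}$.

Put $k_j=2r(J+1-j)$. Let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $k_j-r$ on grid $j$. Let the vector $z_j(x)$ be an orthonormal basis of $\mathcal V_j$, with each element supported on one cell.

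Split every sample into a training half and an evaluation half. Split the training half into batches $0,\dots,M$ of nearly equal size, where $M=\lceil3/\eta\rceil$. Write $\mathbb P_{j,k}$ for the sum over $s\in B_j$ of $c_s$ times the average over batch $k$ of sample $s$.

*Step 3: fit the outcome regressions.* For each arm $a$, put $\widehat G_j=\mathbb P_{j,0}\{1(A=a)z_jz_j^\top\}$ and start from $\widehat\mu_a=0$. For $j=1,\dots,J$ in turn, and within each $j$ for $k=1,\dots,M$, update
$$\widehat\mu_a\leftarrow\widehat\mu_a+z_j^\top\widehat G_j^{-1}\,\mathbb P_{j,k}\big[1(A=a)z_j(X)\{Y-\widehat\mu_a(X)\}\big].\tag{4}$$

*Step 4: estimate the weights.* In Regime I, put $\widehat w_a=0$. In Regime II, on each cell $C$ of grid $J$, let $\widehat w_a$ be the fraction of the target's batch $0$ that lies in $C$, divided by $\mathbb P_{J,0}\,1(X\in C,A=a)$.

*Step 5: combine.* With $\mathbb P'_s$ the average over the evaluation half of sample $s$, compute
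$$\widehat\theta_g=\frac{\mathbb P'_0\{1_g(\widehat\mu_1-\widehat\mu_0)\}+\sum_{s\in U}c_s\mathbb P'_s\{1_g(2A-1)\widehat w_A(Y-\widehat\mu_A)\}}{\mathbb P'_01_g},$$
$$\widehat V_g=\frac{\mathbb P'_0\{1_g(\widehat\mu_1-\widehat\mu_0-\widehat\theta_g)^2\}+\sum_{s\in U}c_s\mathbb P'_s\{1_g\widehat w_A^2(Y-\widehat\mu_A)^2\}}{(\mathbb P'_01_g)^2}.$$
Then exchange the halves and average the two results. Undefined inverses and ratios are set to zero.

Step 5 has the usual doubly robust form, and the improvement comes from Step 3. Consider two sources with $n_1\gg n_2$ and $\beta_1<\beta_2$. Up to an arbitrarily small power of $n$, the bias bound is
$$n_1^{-\alpha/d}\max\big\{n_1^{-\beta_2/d},\ n_1^{-\beta_1/d}\,n_2^{-\beta_2/d}\big\}.$$
The two terms correspond to covers by one rectangle and by two.

### 2.3 Asymptotic theory

#### 2.3.1 Properties of the estimator

Let $\mathbb P_s$ be the average over all of sample $s$. The following result is proved in Appendix A.

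**Theorem 1 (Attainable variance).** *Assume C1–C4 and $\mathcal E(\mathcal S)>d/2$. Uniformly over $\mathcal P$,*
$$\widehat\theta_g-\theta_g=\frac1{\nu_g}\Big[\mathbb P_0\{1_g(\tau-\theta_g)\}+\sum_{s\in U}c_s\mathbb P_s\{1_g(2A-1)w_A(Y-\mu_A)\}\Big]+o_p(n^{-1/2}),\tag{5}$$
*and $\widehat V_g-V_g=o_p(1)$. Along any sequence in $\mathcal P$ for which $V$ converges to a limit $V_\infty$, we have $\sqrt n(\widehat\theta-\theta)\rightsquigarrow N(0,V_\infty)$.*

#### 2.3.2 Lower bounds

Call $P^\circ\in\mathcal P$ *interior* if it satisfies C2 and C3 with some constant smaller than $L$ and has $\inf_{x,a}\sigma_a^2(x)>0$. Let $\mathcal P_\varepsilon$ consist of the laws in $\mathcal P$ under which, in each sample, the density of one observation relative to $P^\circ$ lies in $[1-\varepsilon,1+\varepsilon]$. A *loss* is a bounded, uniformly continuous function $\ell:\mathbb R^K\to[0,\infty)$ whose sublevel sets are convex and symmetric about zero.

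**Theorem 2 (Optimality).** *Assume C1–C4. Let $P^\circ$ be interior and let $\varepsilon>0$. The infima below are over all estimators.*

*(i) If $\mathcal E(\mathcal S)<d/2$, there is $c>0$ such that, for every subgroup $g$,*
$$\liminf_{n\to\infty}\ \inf_{T}\sup_{P\in\mathcal P_\varepsilon}P\big(|T-\theta_g|>n^{-1/2+c}\big)\ge\tfrac12 .$$

*(ii) If $\mathcal E(\mathcal S)>d/2$ and $\mathcal E(\mathcal L\cup\{s\})\ne d/2$ for all $s\in\mathcal S$, then for every loss,*
$$\liminf_{n\to\infty}\ \inf_{T}\sup_{P\in\mathcal P_\varepsilon}E_P\,\ell\{\sqrt n(T-\theta)\}\ \ge\ E\,\ell\big[N\{0,V(P^\circ)\}\big].$$
*The estimator $\widehat\theta$ attains this bound as $n\to\infty$ and then $\varepsilon\to0$.*

*Both bounds remain valid if the propensity scores of samples $1,\dots,m$ are known. If $0\in U$, that of the target may be known as well.*

The proof is in Appendix B. It perturbs the outcome regression by a product of random signs, one from each of several nested grids. A sample sees a change in the mean outcome only if its covariate density carries all of these signs. Every source outside $U$ lacks a sign on a grid that is too fine for it to resolve. All the laws used satisfy the identifying conditions exactly.

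When all samples are of comparable size, $U=\{s:\alpha+\beta_s>d/2\}$. If $U$ is nonempty, no source is on the boundary, and some source has $\alpha+\beta_s<d/2$, then (3) strictly exceeds the pooled semiparametric bound. Root-$n$ inference is then possible, but no estimator attains the pooled bound locally uniformly.

#### 2.3.3 Simultaneous confidence bands

Let $\Phi$ be the standard normal distribution function. For $u\in(0,1)$, define $q$ by $\{2\Phi(q)-1\}^K=1-u$. The proof of the next result is in Appendix C.

**Corollary 1.** *Under the conditions of Theorem 1, the simultaneous coverage of the intervals $\widehat\theta_g\pm q(\widehat V_g/n)^{1/2}$ tends to $1-u$, uniformly on subsets of $\mathcal P$ where $\min_gV_g$ is bounded away from zero.*

*Now assume the conditions of Theorem 2(ii) and $\min_gV_g(P^\circ)>0$. Suppose that, uniformly over $\mathcal P_\varepsilon$, a band has asymptotic coverage at least $1-u$ and has half-widths at most $x_g/\sqrt n$ with probability tending to one. Then*
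$$\prod_g\big[2\Phi\{x_g/V_g(P^\circ)^{1/2}\}-1\big]\ge1-u .$$

The limiting half-widths of our band at $P^\circ$ satisfy this with equality.

## 3 Optimal estimation for an external target population

Suppose now that only $X$ is recorded in sample $0$, so that $\mathcal S=\{1,\dots,m\}$. Condition C1 still includes the target among the populations that share the law of $Y^a$ given $X$. We define $\mathcal E$, $U$, $V$ and the estimator as before, with this $\mathcal S$.

**Theorem 3 (External target population).** *Under C1–C4, Theorems 1 and 2 and Corollary 1 hold for an external target population. In particular, the subgroup effects can be estimated at rate $n^{-1/2}$ uniformly over $\mathcal P$ if $\mathcal E(\{1,\dots,m\})>d/2$. They cannot if $\mathcal E(\{1,\dots,m\})<d/2$.*

The appendices treat both kinds of target together. With one source and $\gamma_1=1$, the criterion reduces to the known threshold $\alpha+\beta_1=d/2$.

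## 4 Examples

### 4.1 A registry and a trial

Take $d=12$ and $\alpha=1$, so the threshold is $6$. Source 1 is a registry of size $n^2$ with $\beta_1=1$. Source 2 is a trial of size $n$ with $\beta_2=3$. Then
$$\mathcal E(\{1\})=4,\qquad\mathcal E(\{2\})=4,\qquad\mathcal E(\{1,2\})=2+\min(6,\,2+3)=7 .$$

For an external target, neither source alone allows root-$n$ estimation. Together they do, with $U=\{2\}$. The registry is therefore indispensable, although it does not appear in the optimal variance.

Suppose instead that the target is itself a randomized trial. Adding either source alone leaves its optimal variance unchanged. Adding both gives the full gain from pooling the two trials.

### 4.2 Any number of sources can be needed

**Corollary 2.** *For every $d$, every $m\ge2$ and all $\gamma_1>\dots>\gamma_m>1$, there are positive $\alpha,\beta_1,\dots,\beta_m$ for which the following hold under C1–C4.*

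*(i) For an external target, uniform root-$n$ estimation is possible with all $m$ sources and impossible with any nonempty proper subset.*

*(ii) For a randomized internal target, at every interior law, any proper subset of the sources leaves the local minimax variance equal to that of the target trial alone. With all $m$ sources, both outcome variance terms in (3) vanish.*

The proof is in Appendix C.

## 5 Discussion

The efficient influence function assigns a value to each source through its size and its overlap with the target. In the model studied here, whether that value can be realized depends on the larger sources that accompany it. The covering index describes this dependence. Assessing candidate data sets one at a time can therefore reject every member of a collection that would have been sufficient.

Several questions remain open. We do not determine the optimal risk when an index equals $d/2$. Below the threshold we show that the rate is polynomially slower than $n^{-1/2}$, but we do not find it. Condition C4 excludes sources that are of smaller order than the target sample. The estimator uses the smoothness exponents, and we have not studied adaptation to them. Finally, its many sample splits were chosen to make the proof simple, and we make no claim about its performance in small samples.

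# Supplementary material

## Appendix A: Proof of Theorem 1, for both kinds of target

In this appendix, $\lesssim$ hides constants that do not depend on $n$ or on $P\in\mathcal P$. Fix an arm $a$ and put
$$\mu=\mu_a,\qquad \bar p_j=\sum_{s\in B_j}c_sp_s\pi_{s,a},\qquad G_j=\int z_jz_j^\top\bar p_j .$$
The matrix $G_j$ is block diagonal, with one block of bounded size for each cell. By C2, its eigenvalues are bounded above and below. The projection onto $\mathcal V_j$ in $L_2(\bar p_j)$ is
$$\Pi_jv=z_j^\top G_j^{-1}\int z_jv\,\bar p_j .$$

We have $|z_j(x)|^2\lesssim h_j^{-d}$. For a block diagonal matrix $H$, the kernel $z_j(x)^\top Hz_j(x')$ is therefore $O(\|H\|h_j^{-d})$, and it vanishes unless $x$ and $x'$ share a cell. The corresponding operator has norm $O(\|H\|)$ on both $L_\infty$ and $L_2$. In particular, $\Pi_j$ is bounded on both spaces.

Define
$$e=(I-\Pi_J)\cdots(I-\Pi_1)\mu .$$

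### A.1 The bias of a chain of projections

**Lemma 1.** *We have $\|e\|_\infty\lesssim h_1^\alpha$ and $\big|\int_gep_0\big|\lesssim n^{-(1-\eta)\mathcal E_*/d}=o(n^{-1/2})$.*

*Proof.* Taylor's theorem gives $\|(I-\Pi_1)\mu\|_\infty\lesssim h_1^\alpha$. The first claim follows.

Let $\rho_j=\bar p_j/p_0$. By C2 and C3, both $\rho_j$ and $1/\rho_j$ have bounded $b_j$-Hölder norm. Define
$$u_{J+1}=1_g,\qquad u_j=\rho_j(I-\Pi_j)(u_{j+1}/\rho_j).$$
Since $\Pi_j$ is self-adjoint in $L_2(\bar p_j)$, we have $\int u_{j+1}\{(I-\Pi_j)v\}p_0=\int u_jvp_0$ for every $v$. Apply this for $j=J,\dots,1$, and use $(I-\Pi_1)^2=I-\Pi_1$. We obtain
$$\Big|\int_gep_0\Big|=\Big|\int u_1\{(I-\Pi_1)\mu\}p_0\Big|\lesssim h_1^\alpha\|u_1\|_\infty.\tag{S1}$$

Let $\operatorname{dist}_{i,k}(v)$ be the supremum distance from $v$ to the piecewise polynomials of degree at most $k$ on grid $i$. If $\|\rho\|_b\lesssim1$ and $b\le r$, then
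$$\operatorname{dist}_{i,k+r}(\rho v)\lesssim\operatorname{dist}_{i,k}(v)+h_i^{b}\|v\|_\infty.\tag{S2}$$
To see this, let $\tilde\rho$ be a piecewise Taylor polynomial of $\rho$, let $\tilde v$ approximate $v$, and write $\rho v-\tilde\rho\tilde v=(\rho-\tilde\rho)v+\tilde\rho(v-\tilde v)$.

Put $a_{ij}=\operatorname{dist}_{i,k_j}(u_j)$, so that $a_{i,J+1}=0$. Let $i\le j\le J$. Since $k_{j+1}+r=k_j-r$, (S2) gives
$$\operatorname{dist}_{i,k_j-r}(u_{j+1}/\rho_j)\lesssim a_{i,j+1}+h_i^{b_j}\|u_{j+1}\|_\infty.\tag{S3}$$
Grid $i$ refines grid $j$, so subtracting an element of $\mathcal V_j$ does not change the left side. Hence (S3) also holds for $(I-\Pi_j)(u_{j+1}/\rho_j)$, whose supremum norm is $O(\|u_{j+1}\|_\infty)$. Multiplying by $\rho_j$ and using (S2) again,
$$a_{ij}\lesssim a_{i,j+1}+h_i^{b_j}\|u_{j+1}\|_\infty .$$
The operator $I-\Pi_i$ is bounded and annihilates $\mathcal V_i$. So (S3) with $j=i$ also gives
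$$\|u_i\|_\infty\lesssim a_{i,i+1}+h_i^{b_i}\|u_{i+1}\|_\infty .$$
The last two inequalities imply
$$\|u_i\|_\infty\lesssim\sum_{j=i}^Jh_i^{b_j}\|u_{j+1}\|_\infty .$$

Iterating, $\|u_1\|_\infty$ is bounded by a constant times a sum over partitions of $\{1,\dots,J\}$ into intervals $[i,j]$. Each partition contributes
$$\prod_{[i,j]}h_i^{b_j}\asymp n^{-(1-\eta)\sum_{[i,j]}\Gamma_ib_j/d}.$$
On the interval $[i,j]$, the largest $\Gamma$ is $\Gamma_i$ and the largest $b$ is $b_j$. Therefore $\alpha\Gamma_1+\sum_{[i,j]}\Gamma_ib_j\ge\mathcal E_*$, and (S1) completes the proof. ∎

### A.2 Sampling error

Each entry of $\widehat G_j$ is a combination of averages of order $n^{\Gamma_j}$ independent terms. These terms have size and variance $O(h_j^{-d})$, and $n^{\Gamma_j}h_j^d\gtrsim n^\eta$. By Bernstein's inequality and a union bound over the polynomially many cells,
$$\max_j\|\widehat G_j-G_j\|\le n^{-\eta/3}$$
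with probability tending to one, uniformly over $\mathcal P$.

In Regime II, the same argument applies to the cell frequencies that define $\widehat w_a$. The ratio of their expectations is a weighted average of $w_a=1/\rho_J$ over the cell. Thus, with probability tending to one uniformly,
$$\|\widehat w_a-w_a\|_\infty\lesssim n^{-\eta/3}+h_J^{\min(b_J,1)} .$$
From now on we condition on the batches numbered $0$ and assume that these bounds hold.

**Lemma 2.** *Let $\Delta=\mu-\widehat\mu_a$ at the end of Step 3. Then, for every $v\in L_2$,*
$$\|E\Delta-e\|_\infty\lesssim n^{-1},\qquad E\|\Delta\|_{L_2}^2=o(1),\qquad\operatorname{Var}\Big(\int v\Delta\Big)\lesssim n^{-\Gamma_J}\|v\|_{L_2}^2 .$$

*Proof.* Define $\widehat\Pi_j$ like $\Pi_j$, with $\widehat G_j$ in place of $G_j$. Each update (4) uses a new batch. It changes the current error $\Delta$ to $(I-\widehat\Pi_j)\Delta-\xi$, where $\xi$ has mean zero given the earlier batches.

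Put $\Lambda=1+\sup_xE\Delta(x)^2$ for the current error. Bounding variances by second moments gives
$$E\xi(x)^2\lesssim n^{-\Gamma_j}h_j^{-d}\Lambda\lesssim n^{-\eta}\Lambda,\qquad E\Big(\int v\xi\Big)^2\lesssim n^{-\Gamma_j}\Big|\widehat G_j^{-1}\!\int z_jv\Big|^2\Lambda\lesssim n^{-\Gamma_j}\|v\|_{L_2}^2\Lambda.\tag{S4}$$
By the kernel bound and Minkowski's inequality, an update multiplies $\Lambda$ by at most a constant. There are $JM$ updates, so $\Lambda\lesssim1$ throughout.

The final $\Delta-E\Delta$ is a sum of $JM$ martingale differences. Each is some $\xi$ transformed by a nonrandom operator that is bounded on $L_2$. Hence (S4) gives the variance bound, and also $E\|\Delta-E\Delta\|_{L_2}^2\lesssim n^{-\eta}$.

For the mean, note that $\Pi_j\widehat\Pi_j=\widehat\Pi_j\Pi_j=\widehat\Pi_j$. Therefore
$$(I-\widehat\Pi_j)^M=(I-\Pi_j)+(\Pi_j-\widehat\Pi_j)^M .$$
The last operator has norm $O(n^{-\eta M/3})=O(n^{-1})$ on $L_\infty$. Since $E\Delta=(I-\widehat\Pi_J)^M\cdots(I-\widehat\Pi_1)^M\mu$, the first claim follows. The second then follows from $\|e\|_\infty\lesssim h_1^\alpha$. ∎

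### A.3 Completion of the proof

Consider one evaluation half, and write $\Delta_a=\mu_a-\widehat\mu_a$. Subtract from $(\widehat\theta_g-\theta_g)\mathbb P'_01_g$ the bracket in (5), computed on this half. Given the training half, the difference has variance at most a constant times
$$n^{-1}\sum_a\big(\|\Delta_a\|_{L_2}^2+\|\widehat w_a-w_a\|_\infty^2\big)=o_p(n^{-1}).$$
Its conditional mean is $R_0-R_1$, where
$$R_a=\int_g(p_0-\widehat w_a\bar p_J)\Delta_a$$
and $\bar p_J$ refers to arm $a$. This formula holds in Regime I because $\widehat w_a=0$, and in Regime II because $\bar p_J=f_a$.

The function $1_g\widehat w_a$ lies in $\mathcal V_J$, and $e$ is orthogonal to $\mathcal V_J$ in $L_2(\bar p_J)$. Lemmas 1 and 2 therefore give
$$ER_a=\int_gep_0+O(n^{-1})=o(n^{-1/2}),\qquad\operatorname{Var}(R_a)\lesssim n^{-\Gamma_J}\|p_0-\widehat w_a\bar p_J\|_{L_2}^2 .$$
The variance is $o(n^{-1})$ in Regime I because $\Gamma_J>1$. It is $o(n^{-1})$ in Regime II because $p_0=w_a\bar p_J$. Since $\mathbb P'_01_g-\nu_g=o_p(1)$ and $\nu_g\ge L^{-1}$, averaging over the two halves proves (5).

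The summands in (5) are bounded and centered. Those for different subgroups have disjoint supports, so they are uncorrelated. The residual terms are uncorrelated with functions of $X$. In Regime II, $f_aw_a^2=p_0w_a$. Hence $n$ times the covariance matrix of the leading term is $V+o(1)$, and the Lindeberg theorem gives the normal limit.

Finally, replacing $(\widehat\mu_a,\widehat w_a,\widehat\theta_g)$ by the true values changes $\widehat V_g$ by $o_p(1)$, by Lemma 2 and the Cauchy–Schwarz and Markov inequalities. The law of large numbers for bounded variables gives $\widehat V_g-V_g=o_p(1)$. ∎

## Appendix B: Proof of Theorem 2, for both kinds of target

The symbols $J$, $B_j$, $\Gamma_j$, $b_j$, $h_j$ and $\eta$ are defined afresh. The quantities $\mu_a,\sigma_a,\tau,f_a,w_a,\nu_g$ and $V_g$ refer to $P^\circ$.

Fix infinitely differentiable functions $v,v_0,v_1$ with $\int_gvp_0^\circ=0$ for every $g$, and fix $\kappa>0$. Constants may depend on these choices, but not on $n$ or on the signs introduced below.

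Let $B=\mathcal S\setminus U$. We assume that $B$ is nonempty, and treat the other case in Section B.5. Then $B\supseteq\mathcal L$. By (2), $\mathcal E(B)<d/2$ under the hypotheses of either part of the theorem.

### B.1 Grids and bumps

Take a partition $B_1,\dots,B_J$ that attains the minimum in (1). Put $\Gamma_j=\max_{B_j}\gamma_s$ and $b_j=\max_{B_j}\beta_s$. No rectangle contains another, since merging the two blocks would lower the sum. We may therefore assume that
$$\Gamma_1>\dots>\Gamma_J\ge1,\qquad b_1<\dots<b_J .$$

If $0\in B$, move it to $B_J$, keeping the numbers $\Gamma_j$ and $b_j$. It remains true that $\gamma_s\le\Gamma_j$ and $\beta_s\le b_j$ for $s\in B_j$. Let $B_{J+1}$ contain all remaining samples, namely those in $U$ and the target if it is external. These samples have size $O(n)$.

Choose $\eta>0$ with $(1+2\eta)\mathcal E(B)<d/2$. Let $\mathcal C_1,\dots,\mathcal C_J$ be nested dyadic grids in each subgroup, with sides satisfying $h_j^{-d}\asymp n^{(1+\eta)\Gamma_j}$. We call the members of $\mathcal C_j$ *level-$j$ cells*. Put
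$$\delta_0=n^{-(1+2\eta)\Gamma_1\alpha/d},\qquad\delta_j=n^{-(1+2\eta)\Gamma_jb_j/d},\qquad D=\delta_0\delta_1\cdots\delta_J .$$
Then
$$\delta_0=o(h_1^\alpha),\qquad\delta_j=o(h_j^{b_j}),\qquad\sqrt nD=n^{\iota},\quad\text{where }\iota=\tfrac12-(1+2\eta)\mathcal E(B)/d>0.\tag{S5}$$

**Lemma 3.** *There are smooth functions $\varphi_{ja}$, for $1\le j\le J$ and $a\in\{0,1\}$, with the following properties.*

*(a) We have $|\varphi_{ja}|\le1$, with equality outside a set of measure at most $\kappa$. The function vanishes near the boundaries of level-$j$ cells, and its derivatives of order $k$ are $O(h_j^{-k})$.*

*(b) Given any signs $\zeta_{C,a}\in\{-1,1\}$, put $F_{ja}=\zeta_{C,a}\varphi_{ja}$ on each $C\in\mathcal C_j$. Every nonempty product of distinct $F_{ja}$ integrates to zero over each subgroup against each of $p_0^\circ,\dots,p_m^\circ$ and $vp_0^\circ$.*

*Proof.* Construct the functions one at a time, from the coarsest grid to the finest. Divide a cell $C$ of the current grid into $R^d$ equal subcubes. On subcube $l$, place a rescaled copy $\chi_l$ of a fixed smooth function that takes values in $[0,1]$, vanishes near the boundary, and equals one on most of the cube. On $C$, take $\varphi_{ja}=\sum_lx_l\chi_l$ with $x\in[-1,1]^{R^d}$.

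Require $\varphi_{ja}$ to be orthogonal on $C$ to each of the $m+2$ listed functions multiplied by each product of distinct earlier bumps, including the empty product. These are at most $(m+2)4^J$ homogeneous linear equations in $x$. The resulting polytope contains zero. At an extreme point, all but at most $(m+2)4^J$ coordinates equal $\pm1$. A large fixed $R$ and a wide enough plateau give (a).

For (b), consider the factor that was constructed last. All the signs in the product are constant on each of its cells, so the integral over each such cell is zero. ∎

### B.2 The alternatives

Let $t\in\mathbb R^K$ satisfy $\max_g|t_g|\le n^\iota$. Draw the signs $\zeta_{C,a}$ independently and uniformly. For each $C\in\mathcal C_J$ in subgroup $g$, draw a further independent sign $\omega_C$ with mean $t_g/(\sqrt nD)$. Write $\omega(x)=\omega_C$ for $x\in C$. Put
$$H_j=(1+\delta_jF_{j0})(1+\delta_jF_{j1})\quad(j<J),\qquad H_J=1+\delta_J(F_{J0}+F_{J1}).$$

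On subgroup $g$, define the covariate densities by
$$p_0=p_0^\circ H_1\cdots H_J\,(1+t_gv/\sqrt n),\qquad p_s=p_s^\circ H_1\cdots H_{j-1}\quad(s\in B_j,\ s\ne0).$$
Define the outcome law by
$$\frac{dQ}{dQ^\circ}(y\mid x,a)=1+\delta_0\,\omega\,F_{1a}\cdots F_{Ja}\,v_a\,\frac{y-\mu_a}{\sigma_a^2}.$$
Leave the propensity scores unchanged, with one exception. If $0\in B_J$, put
$$\pi_{0,a}=(\pi_{0,a}^\circ+\delta_JF_{J,1-a})/H_J .$$

**Lemma 4.** *For large $n$, these laws belong to $\mathcal P_\varepsilon$ for all choices of signs. With respect to the random signs,*
$$\sqrt n(\theta_g-\theta_g^\circ)=t_g\lambda_{g,n}+O(t_g^2\|v\|_\infty/\sqrt n)+o_p(1),$$
*where*
$$\lambda_{g,n}=\nu_g^{-1}\int_g(v\tau+v_1\Psi_1-v_0\Psi_0)p_0^\circ,\qquad\Psi_a=\prod_j\varphi_{ja}^2 .$$

*Proof.* By Lemma 3(b), each $p_s$ gives each subgroup the same mass as $p_s^\circ$. The new propensity scores sum to one. The perturbation of $Q^\circ$ has mean zero, and all the likelihood ratios tend uniformly to one.

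The outcome regression changes by $\delta_0\omega F_{1a}\cdots F_{Ja}v_a$. This function is smooth, with $\alpha$-Hölder norm $O(\delta_0h_1^{-\alpha})=o(1)$.

For $s\in B_j$ with $s\ne0$,
$$\frac{p_s}{p_0}=\frac{p_s^\circ/p_0^\circ}{H_j\cdots H_J\,(1+t_gv/\sqrt n)} .$$
For $j\le i\le J$, we have $\beta_s\le b_i$, and $\|H_i-1\|_{b_i}\to0$ by (S5). So this ratio converges to $p_s^\circ/p_0^\circ$ in the $\beta_s$-Hölder norm. If $0\in B_J$, then $\beta_0\le b_J$, and likewise $\|\pi_{0,a}-\pi_{0,a}^\circ\|_{\beta_0}\to0$. Since $P^\circ$ is interior, the first claim follows.

At every $x$, we have $EH_j=1$ and $E(F_{ja}H_j)=\delta_j\varphi_{ja}^2$. Different levels are independent, so
$$\nu_gE\theta_g=\int_g\Big\{\tau+\frac{t_g}{\sqrt n}(v_1\Psi_1-v_0\Psi_0)\Big\}\Big(1+\frac{t_gv}{\sqrt n}\Big)p_0^\circ .$$
Also, $\nu_g\theta_g$ is a sum of $h_J^{-d}$ independent contributions from the level-$J$ cells, each of size $O(h_J^d)$. Its variance is $O(h_J^d)=o(n^{-1})$. ∎

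### B.3 The likelihood of the mixture

Let $\mathbb M_t$ be the law of all the data after averaging over the signs. Let $\mathcal D$ be the *design*, that is, all observed covariates and treatments. In this section and the next, probabilities refer to $t=0$.

Given the signs, the density of the design is a product of factors. Each nonconstant factor involves either one sign $\zeta_{C,a}$ at a level $j<J$, or the pair $(\zeta_{C,0},\zeta_{C,1})$ of one level-$J$ cell. Thus, given $\mathcal D$, these signs and pairs are independent, and the $\omega_C$ remain independent uniform signs.

Consequently, given $\mathcal D$, the signs and outcomes in different level-$J$ cells are independent. The variables
$$Z_C=E(\omega_C\mid\text{all data}),\qquad C\in\mathcal C_J,$$
are then conditionally independent and centered, and $|Z_C|\le1$.

The parameter $t$ enters only through the law of $\omega$ and the last factor of $p_0$. Writing $C\subset g$ for level-$J$ cells in subgroup $g$, we obtain
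$$\frac{d\mathbb M_t}{d\mathbb M_0}=\prod_{i\in\text{target}}\Big\{1+\frac{t_{\widetilde X_i}v(X_i)}{\sqrt n}\Big\}\ \prod_g\prod_{C\subset g}\Big(1+\frac{t_gZ_C}{\sqrt nD}\Big).\tag{S6}$$
The information about $t_g$ in the outcomes is therefore
$$\mathcal J_{g,n}=\frac1{nD^2}\sum_{C\subset g}E(Z_C^2\mid\mathcal D).$$

### B.4 Only the usable sources carry information

**Lemma 5.** *If $U$ is empty, then $\mathcal J_{g,n}=O_p(n^{-\eta})$. Otherwise,*
$$\mathcal J_{g,n}\le\mathcal J_g+o_p(1),\qquad\text{where }\ \mathcal J_g=\sum_a\int_gf_av_a^2/\sigma_a^2 .$$

*Proof.* We proceed in three steps.

*Step 1: what the design reveals about the signs.* An observation from a sample in $B_j$ has *$a$-rank* $j$, with one exception: if $0\in B_J$, a target observation with $A\ne a$ has $a$-rank $J+1$. For $C\in\mathcal C_j$, let $N_{C,a}$ count the observations in $C$ whose $a$-rank exceeds $j$. Only these observations have a design density that depends on $\zeta_{C,a}$.

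Given the signs, the observations are independent. For $j\le J$, at most $O(n^{\Gamma_j})$ of them can have rank at least $j$. Each falls in a given level-$j$ cell with probability at most $Lh_j^d$, and
$$n^{\Gamma_j}h_j^d=O(n^{-\eta}).\tag{S7}$$
It follows that $\Pr(N_{C,a}\ge k)=O(n^{-k\eta})$ for each fixed $k$. There are polynomially many cells, so all the $N_{C,a}$ are bounded by a fixed constant with probability tending to one. We work on this event.

Put $\bar\zeta_{C,a}=E(\zeta_{C,a}\mid\mathcal D)$. The conditional law of the two signs of a level-$j$ cell is proportional to a product of boundedly many factors of the form $1+O(\delta_j)$. This gives three facts.

1. Both $\bar\zeta_{C,a}$ and $E(\zeta_{C,0}\zeta_{C,1}\mid\mathcal D)$ are $O(\delta_j)$.
2. If $N_{C,a}=0$, then $\bar\zeta_{C,a}=0$.
3. Suppose that $C$ contains exactly one observation whose $0$-rank or $1$-rank exceeds $j$, and that it comes from $U$. Then the conditional law is proportional to $H_j$ at that observation, so $|\bar\zeta_{C,a}|\le\delta_j$.

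*Step 2: a bound along the tree of cells.* Condition on $\mathcal D$. Suppose that some data have law $(1+\xi Z)\,d\bar P$ given a sign $\xi$. Define their information about $\xi$ by
$$\mathcal I=\int Z\operatorname{artanh}Z\,d\bar P\ \ge\int Z^2\,d\bar P .$$
We use two rules.

- Information adds over conditionally independent data. Indeed, $4\mathcal I$ is the sum of the two Kullback–Leibler divergences between the laws for $\xi=1$ and $\xi=-1$.
- If $\xi=\xi'\zeta$, where $\zeta$ is an independent unobserved sign with mean $\bar\zeta$, the information about $\xi'$ is at most $\bar\zeta^2\mathcal I$. Indeed, $Z$ is replaced by $\bar\zeta Z$, and $\operatorname{artanh}$ is odd and is convex on $[0,1)$.

Fix $C\in\mathcal C_J$ and an arm $a$. Give each cell inside $C$ a *spin*, equal to $\omega_C$ times the arm-$a$ signs of that cell and of all the cells containing it. The spin of a cell is then its parent's spin times its own sign.

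Given the spin $\xi$ of a level-$1$ cell, the arm-$a$ outcomes in it are independent. Outcome $i$ has density
$$1+\xi\,\delta_0\Big\{v_a\prod_j\varphi_{ja}\Big\}(X_i)\,\frac{y-\mu_a(X_i)}{\sigma_a^2(X_i)}$$
relative to $Q^\circ$. Its information is at most $\{1+o(1)\}\delta_0^2(v_a^2/\sigma_a^2)(X_i)$, uniformly in $i$.

Let $(1+\xi_aZ_a)\,d\bar P_a$ be the law of all arm-$a$ outcomes in $C$ given $\xi_a=\omega_C\zeta_{C,a}$. Let $C_j(i)$ be the level-$j$ cell of observation $i$. Applying the two rules level by level gives
$$\int Z_a^2\,d\bar P_a\le\{1+o(1)\}\,\delta_0^2\sum_{i:\,X_i\in C,\ A_i=a}\frac{v_a^2}{\sigma_a^2}(X_i)\prod_{j<J}\bar\zeta_{C_j(i),a}^2 .\tag{S8}$$

Below level $J$, the two arms use independent signs. Their outcomes are therefore independent given $(\xi_0,\xi_1)$. Put $\bar\zeta_{C}=E(\zeta_{C,0}\zeta_{C,1}\mid\mathcal D)$, which is $o(1)$ by fact 1. Given $\omega_C$, the density of all outcomes in $C$ relative to $\bar P_0\otimes\bar P_1$ is
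$$1+\bar\zeta_CZ_0Z_1+\omega_C(\bar\zeta_{C,0}Z_0+\bar\zeta_{C,1}Z_1).$$
Since $|Z_a|\le1$ and $\int Z_a\,d\bar P_a=0$,
$$E(Z_C^2\mid\mathcal D)=\iint\frac{(\bar\zeta_{C,0}Z_0+\bar\zeta_{C,1}Z_1)^2}{1+\bar\zeta_CZ_0Z_1}\,d\bar P_0\,d\bar P_1\le\frac{\sum_a\bar\zeta_{C,a}^2\int Z_a^2\,d\bar P_a}{1-|\bar\zeta_C|}.$$
Combining this with (S8) yields
$$\mathcal J_{g,n}\le\frac{1+o(1)}n\sum_i1_g(X_i)\frac{v_{A_i}^2}{\sigma_{A_i}^2}(X_i)\,\Omega_i,\qquad\Omega_i=\prod_{j=1}^J\Big(\frac{\bar\zeta_{C_j(i),A_i}}{\delta_j}\Big)^2.\tag{S9}$$
The sum is over all observations with an outcome. By fact 1, the $\Omega_i$ are uniformly bounded.

*Step 3: counting the nonzero terms.* Call observation $i$ *$a$-active* if $N_{C_j(i),a}\ge1$ for every $j\le J$. By fact 2, $\Omega_i=0$ unless $i$ is $A_i$-active.

Fix $a$, and condition on the signs only. Let $e_j$ be the expected number of $a$-active observations of $a$-rank $j$. Then $e_{J+1}=O(n)$.

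Suppose that $i$ is active and has rank $j\le J$. Its level-$j$ cell contains an observation $i'$ of some rank $j'>j$. We claim that $i'$ is active even after $i$ is deleted. At levels below $j'$, observation $i'$ counts itself. At a level $l\ge j'$, it shares a cell with $i$. That cell contains an observation of rank above $l$, which cannot be $i$. This proves the claim.

Thus $X_i$ must fall in the level-$j$ cell of a higher-ranked observation that is active without $i$. These cells are determined by the other observations, which are independent of $X_i$. A union bound and (S7) give
$$e_j=O(n^{-\eta})\sum_{j'>j}e_{j'} .$$
By downward induction, $e_j=O(n^{1-\eta})$ for all $j\le J$.

Every observation from a sample in $B$ has $A_i$-rank at most $J$. By Markov's inequality, these observations contribute $O_p(n^{-\eta})$ to (S9). This proves the lemma when $U$ is empty.

Now take an observation from $U$. By (S7), the hypothesis of fact 3 holds for all $J$ of its cells with probability $1-O(n^{-\eta})$, and then $\Omega_i\le1$. The exceptional observations contribute $O_p(n^{-\eta})$ to (S9). The design densities converge uniformly to those of $P^\circ$. Hence the law of large numbers, applied given the signs, bounds the remaining contribution by $\mathcal J_g+o_p(1)$. ∎

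### B.5 Completion of the proof

*Part (i).* Here $U$ is empty. Take $v=v_0=0$ and $v_1=1$, and take $\kappa$ so small that $\lambda_{g,n}\ge1/2$. Fix $0<c<\min(\iota,\eta/2)$. Let $t_g=8n^c$, and let the other coordinates of $t$ be zero.

By (S6), the likelihood ratio has conditional mean one given $\mathcal D$. Its conditional second moment is at most $\exp(t_g^2\mathcal J_{g,n})$, which tends to one in probability by Lemma 5. Therefore $E(|d\mathbb M_t/d\mathbb M_0-1|\mid\mathcal D)$ tends to zero in probability. This quantity is at most two, so the total variation distance between $\mathbb M_t$ and $\mathbb M_0$ tends to zero.

By Lemma 4, $\theta_g-\theta_g^\circ$ is $o_p(n^{-1/2})$ under the prior for $\mathbb M_0$. It is at least $4n^{c-1/2}-o_p(n^{-1/2})$ under the prior for $\mathbb M_t$. Given an estimator $T$, consider the test that rejects $\mathbb M_0$ when $T>\theta_g^\circ+2n^{c-1/2}$. Its two error probabilities sum to at least $1-o(1)$. Outside events of vanishing probability, each error implies $|T-\theta_g|>n^{c-1/2}$. This proves (i).

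*Part (ii).* We use the following form of the asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for every fixed $t\in\mathbb R^K$,
$$\log\frac{d\mathbb M_t}{d\mathbb M_0}=t^\top S_n-\tfrac12t^\top\Sigma t+o_p(1),\qquad S_n\rightsquigarrow N(0,\Sigma)\tag{S10}$$
under $\mathbb M_0$, with $\Sigma$ nonsingular. Then, for any matrix $\Lambda$, any statistics $T_n$ and any loss $\ell$,
$$\sup_{H\subset\mathbb R^K\text{ finite}}\ \liminf_n\ \max_{t\in H}E_t\,\ell(T_n-\Lambda t)\ge E\,\ell\{N(0,\Lambda\Sigma^{-1}\Lambda^\top)\}.$$

Lemma 5 gives only an upper bound on the information, so we add observations that make up the difference. Put $\psi_g=\{\max(\mathcal J_g-\mathcal J_{g,n},0)\}^{1/2}$. Given the data, let the statistician also observe independent variables $O_g\sim N(t_g\psi_g,1)$. This cannot increase the minimax risk.

Given $\mathcal D$, the variables $Z_C/(\sqrt nD)$ for $C\subset g$ are independent, centered and bounded by $n^{-\iota}$. Their total variance is $\mathcal J_{g,n}=O_p(1)$. Their sum of squares is therefore $\mathcal J_{g,n}+o_p(1)$. By Lemma 5, $\mathcal J_{g,n}+\psi_g^2\to\mathcal J_g$ in probability.

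Expanding the logarithm of (S6) and adding the log likelihood ratio of the $O_g$ gives the expansion in (S10), with
$$S_{n,g}=\frac1{\sqrt n}\sum_{i\in\text{target}}(1_gv)(X_i)+\Big(\sum_{C\subset g}\frac{Z_C}{\sqrt nD}+\psi_gO_g\Big),\qquad\Sigma=\operatorname{diag}\Big(\int_gv^2p_0^\circ+\mathcal J_g\Big).$$
The first term is a function of $\mathcal D$. Given the signs, it is a normalized sum of bounded independent variables, and it is centered by Lemma 3(b). The terms in parentheses satisfy the Lindeberg theorem conditionally on $\mathcal D$, with the nonrandom limiting variances $\mathcal J_g$. Hence $S_n\rightsquigarrow N(0,\Sigma)$.

Choose a subsequence along which the minimax risk tends to its lower limit and each $\lambda_{g,n}$ converges to some $\lambda_g$. The supremum of the risk over $\mathcal P_\varepsilon$ is at least its average under each prior. By Lemma 4 and the uniform continuity and boundedness of $\ell$, we may replace $\sqrt n(\theta_g-\theta_g^\circ)$ by $\lambda_gt_g$ in these averages. For any choice of directions with $\Sigma$ nonsingular, the minimax theorem now gives the lower bound
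$$E\,\ell\big[N\{0,\operatorname{diag}(\lambda_g^2/\Sigma_{gg})\}\big].\tag{S11}$$

If $B$ is empty, no signs are needed. On subgroup $g$, take
$$p_0=p_0^\circ(1+t_gv/\sqrt n),\qquad\frac{dQ}{dQ^\circ}=1+\frac{t_gv_a(y-\mu_a)}{\sqrt n\,\sigma_a^2},$$
and leave everything else unchanged. In Regime I, set $v_0=v_1=0$ and $\mathcal J_g=0$. In Regime II, an empty $B$ means that all samples have size of order $n$. In either case these laws lie in $\mathcal P_\varepsilon$ for large $n$. The usual expansion for independent observations gives (S10) and (S11), with $\Psi_a=1$ in the definition of $\lambda_g$.

It remains to choose the directions. First let $\kappa\to0$. Then let $v$ tend to $\tau-\theta_g^\circ$ on each subgroup, and let $v_a$ tend to $(2a-1)w_a\sigma_a^2$, all in $L_2$. Both $\nu_g\lambda_g$ and $\Sigma_{gg}$ tend to
$$\int_g\{(\tau-\theta_g^\circ)^2+w_0\sigma_0^2+w_1\sigma_1^2\}p_0^\circ=\nu_g^2V_g .$$
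Thus $\lambda_g^2/\Sigma_{gg}\to V_g$ whenever $V_g>0$. If $V_g=0$, we are in Regime I and $\tau$ is constant on subgroup $g$. We then keep any nonzero centered $v$ on that subgroup, which gives $\Sigma_{gg}>0$ and $\lambda_g=0$. This proves the lower bound in (ii).

On $\mathcal P_\varepsilon$, the matrix $V$ is within $O(\varepsilon)$ of $V(P^\circ)$. Theorem 1 therefore shows that $\widehat\theta$ attains the bound. Finally, the only propensity score that we perturbed is that of an internal target outside $U$. This proves the last assertion of the theorem. ∎

## Appendix C: Proofs of the corollaries

### C.1 Proof of Corollary 1

The coverage statement follows from Theorem 1, because $V$ is diagonal and is estimated uniformly consistently.

For the second statement, let $T$ be the vector of midpoints of the band, and let $\mathcal R=\prod_g[-x_g,x_g]$. Uniformly over $\mathcal P_\varepsilon$, we have $P\{\sqrt n(T-\theta)\notin\mathcal R\}\le u+o(1)$. Apply Theorem 2(ii) with the loss $\ell(z)=\min\{1,k\operatorname{dist}(z,\mathcal R)\}$, and let $k\to\infty$. This gives $\Pr[N\{0,V(P^\circ)\}\notin\mathcal R]\le u$, which is the claim. ∎

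This argument and Appendices A and B apply to both kinds of target, so they also prove Theorem 3.

### C.2 Proof of Corollary 2

Choose $\alpha>0$ and positive $\beta_s$ such that
$$\gamma_s\beta_s\le(\gamma_s-\gamma_{s+1})\beta_{s+1},\qquad s=1,\dots,m-1 .$$
The $\beta_s$ are then increasing. For $i<j$,
$$\sum_{s=i}^j\gamma_s\beta_s\le\beta_j\sum_{s=i}^{j-1}(\gamma_s-\gamma_{s+1})+\gamma_j\beta_j=\gamma_i\beta_j .$$
A block with smallest index $i$ and largest index $j$ contributes $\gamma_i\beta_j$ to (1). So the partition into singletons is optimal, and for every nonempty $B\subseteq\{1,\dots,m\}$,
$$\mathcal E(B)=\alpha\max_{s\in B}\gamma_s+\sum_{s\in B}\gamma_s\beta_s .$$

The full set therefore has a strictly larger index than every proper subset. Multiply $\alpha$ and all the $\beta_s$ by a common factor so that $d/2$ lies strictly between the index of the full set and the largest index of a proper subset. Part (i) now follows from Theorem 3.

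For (ii), recall that $\beta_0>d/2$. With a proper subset of the sources, we are in Regime II with $U=\{0\}$. Then $w_a=1/\pi_{0,a}$, and (3) is the variance bound of the target trial alone. With all $m$ sources, we are in Regime I and $w_a=0$. None of the relevant indices equals $d/2$, so Theorems 1 and 2 apply. ∎
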